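# Why is the variance of a log Bayes factor a sum of two squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oelrich, Ding, Magnusson, Vehtari and Villani explained overconfidence in Bayesian model comparison through exact formulas for the sampling mean and variance of the log Bayes factor in Gaussian linear regression. We give a short, self-contained proof of their theorem by comparing two independent replications of the data. The change in the log Bayes factor is a bilinear form in the difference and the average of the replications, and these are independent. The variance then follows in one line from second moments, without a variance formula for quadratic forms, a fourth-moment calculation, a generating function or a diagonalization. The argument also covers unequal model variances. The multivariate theorem follows by summing the univariate one, which restores a missing factor in the published mean.

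**Significance Statement.** A Bayes factor can strongly favor one model in one sample and its rival in the next. In linear regression, the known formula for this instability has one term for disagreement in fit and another for complexity that the models do not share. Our proof obtains both from a single quantity: the mean squared distance between the two models' fits to the average of two replicated datasets.

---

The Bayes factor is usually read on a fixed scale of evidence [1], but it is also a statistic, and it can vary greatly between samples. This variability has been studied in astronomy [2], and its consequences for misspecified models in large samples are analyzed in [3] and [4].

An exact finite-sample account was given by Oelrich et al. [5]. Their main theorem gives the mean and variance of the log Bayes factor for two Gaussian regressions, which may be non-nested and may both be wrong. Related moment formulas have since appeared for Bayes factors between nested linear models with general normal priors [6], and for leave-one-out cross-validation [7]. All three papers use the moments of Gaussian quadratic forms.

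We prove the theorem of [5] in full from three elementary facts: i) a variance is half the mean squared difference between two independent copies, ii) a difference of squares factors, and iii) the sum and difference of two independent, identically distributed normal vectors are independent. Turning a Gaussian quadratic form into a bilinear one in this way is a classical device from the theory of decoupling [8, 9], and the property in iii) is the subject of Kac's characterization of the normal law [10]. We claim no novelty for the device. Our contribution is its use for the Bayes factor, which we have not seen elsewhere.

The next section reviews what the existing proofs require. We then state and interpret the results. Complete proofs are in the Appendix.

## Background and motivation

### Bayes factors as quadratic forms

The Bayes factor between models $M_1$ and $M_2$ is the ratio of their marginal likelihoods, $\mathrm B_{12}(y)=p(y\mid M_1)/p(y\mid M_2)$. In the regressions considered here, its logarithm is a constant plus the difference of two quadratic forms in $y$.

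The univariate proof in [5] computes the variance of each form and their covariance, using a product-moment theorem of Bao and Ullah [11], and then regroups the six resulting terms. It is shorter to subtract the forms first, as is done in the multivariate proof in [5] and in [6, Eqs. 35–40]. One can then quote the identity

$$
\operatorname{Var}(y^TAy)=2\operatorname{tr}\big((AC)^2\big)+4\mu^TACA\mu, \tag{1}
$$

for $y\sim \mathrm N(\mu,C)$ and symmetric $A$.

### What the existing proofs require

The variance formula of [5] is a special case of (1), so quoting (1) leaves the main step to the reference. The standard proofs of (1) take one of three routes:

- derive the moment generating function of $y^TAy$ and differentiate it twice [12];
- expand a quadruple sum and sort the fourth moments by index pattern [13];
- apply the spectral theorem, rotate the data, and add the variances of squared noncentral normals, which involve the third and fourth normal moments [14].

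Our proof replaces this step by a factorization. It evaluates no moment of the data beyond the second, and it applies directly to non-nested models in their original coordinates.

## Replication in Gaussian linear regression models

### Univariate response

We use the setting of [5]. The data come from

$$
M_*:\qquad y\sim \mathrm N(\mu_*,\sigma_*^2I_n), \tag{2}
$$

where $\mu_*=X_*\beta_*$ in [5], although any $\mu_*\in\mathbb R^n$ is allowed. For $i=1,2$, the compared models are

$$
M_i:\qquad y\mid\beta_i\sim \mathrm N(X_i\beta_i,\sigma^2I_n),\qquad
\beta_i\sim \mathrm N\big(0,\,g\sigma^2(X_i^TX_i)^{-1}\big). \tag{3}
$$

Here $X_i$ is a fixed $n\times p_i$ matrix of rank $p_i$, the variance $\sigma^2$ is known, and the prior is Zellner's $g$-prior [15] with $g>0$. Put

$$
\kappa=\frac{g}{1+g},\qquad P_i=X_i(X_i^TX_i)^{-1}X_i^T,\qquad H_i=\kappa P_i,\qquad \hat\mu_i=H_i\mu_*.
$$

Thus $H_iy$ is the posterior mean fit of $M_i$, and $\hat\mu_i$ is its fit to noiseless data. Write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. All expectations are under $M_*$, and

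$$
\mathrm{KL}_i=\mathrm E\log\frac{\mathrm N(y\mid\mu_*,\sigma_*^2I_n)}{\mathrm N(y\mid\hat\mu_i,\sigma^2I_n)}
$$

is the Kullback–Leibler divergence between the truth and $M_i$ with mean $\hat\mu_i$.

**Theorem 1** (Oelrich et al. [5]). *If the models in (3) are compared on data from (2), then*

$$
\begin{aligned}
\mathrm E(\log \mathrm B_{12}(y))&=\frac{\mathrm{KL}_2-\mathrm{KL}_1}{2-\kappa}+\frac{p_1-p_2}{2}\left(\log(1-\kappa)+\kappa\frac{\sigma_*^2}{\sigma^2}\right),\\[4pt]
\operatorname{Var}(\log \mathrm B_{12}(y))&=\frac{\sigma_*^2}{\sigma^4}\,\|\hat\mu_1-\hat\mu_2\|_2^2+\left(\frac{\sigma_*^2}{\sqrt2\,\sigma^2}\,\|H_1-H_2\|_F\right)^2 .
\end{aligned}
$$

The proof explains the shape of the variance. Let $y'$ be an independent replication of $y$, and let $m=(y+y')/2$. On the way to Theorem 1 we obtain

$$
\operatorname{Var}(\log \mathrm B_{12}(y))=\frac{\sigma_*^2}{\sigma^4}\;\mathrm E\,\|H_1m-H_2m\|_2^2 . \tag{4}
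$$

The variance therefore measures how much the two models disagree when both are fitted to $m$. The first square in Theorem 1 is their disagreement on the signal in $m$, and the second is their disagreement on its noise. The factor $\sqrt2$ appears because that noise has standard deviation $\sigma_*/\sqrt2$.

**Remark 1.** The proof also gives an exact conditional law for the change in evidence between replications:

$$
\big(\log \mathrm B_{12}(y)-\log \mathrm B_{12}(y')\big)\;\big|\;m\ \sim\ \mathrm N\left(0,\ \frac{2\sigma_*^2}{\sigma^4}\|H_1m-H_2m\|_2^2\right).
$$

This is immediate from (7) below, where $d$ is normal and independent of $m$.

**Remark 2.** Suppose the models have different known variances $\sigma_1^2$ and $\sigma_2^2$. The representation (6) below then holds with

$$
c=n\log\frac{\sigma_2}{\sigma_1}+\frac{p_1-p_2}{2}\log(1-\kappa),\qquad
D=\frac{I_n-H_2}{\sigma_2^2}-\frac{I_n-H_1}{\sigma_1^2}.
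$$

Equations (7)–(9) use only the symmetry of $D$, so they hold unchanged. They give the unequal-variance formulas in the appendix of [5].

### Multivariate response

Now let $Y$ be an $n\times q$ matrix with independent normal rows. Under $M_*$ it has mean $\mu_*$, and each row has covariance $\Sigma_*$. Under $M_i$, given the $p_i\times q$ coefficient matrix $B_i$, it has mean $X_iB_i$, and each row has a known covariance $\Sigma$ common to both models. Both covariance matrices are positive definite. The $g$-prior is

$$
\operatorname{vec}(B_i)\sim \mathrm N\big(0,\,g\,\Sigma\otimes(X_i^TX_i)^{-1}\big).
$$

As before, $\hat\mu_i=H_i\mu_*$, and $\mathrm{KL}_i$ is the divergence between the truth and $M_i$ with mean $\hat\mu_i$. Let $\Omega=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$, with symmetric square roots.

**Theorem 2** (Oelrich et al. [5], with a corrected mean). *In this setting,*

$$
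\begin{aligned}
\mathrm E(\log \mathrm B_{12}(Y))&=\frac{\mathrm{KL}_2-\mathrm{KL}_1}{2-\kappa}+\frac{p_1-p_2}{2}\Big(q\log(1-\kappa)+\kappa\operatorname{tr}(\Sigma^{-1}\Sigma_*)\Big),\\[4pt]
\operatorname{Var}(\log \mathrm B_{12}(Y))&=\big\|(\hat\mu_1-\hat\mu_2)\Sigma^{-1/2}\Omega^{1/2}\big\|_F^2+\tfrac12\operatorname{tr}(\Omega^2)\,\|H_1-H_2\|_F^2 .
\end{aligned}
$$

No new moment calculation is needed. In suitable response coordinates, the comparison splits into $q$ independent univariate comparisons, whose variance ratios are the eigenvalues of $\Omega$.

**Remark 3.** The mean printed in [5] has $\log(1-\kappa)$ in place of $q\log(1-\kappa)$. To see that the factor $q$ is needed, take $\Sigma=I_q$. The marginal likelihood of $M_i$ is then a product of $q$ univariate marginal likelihoods, each containing the factor $(1-\kappa)^{p_i/2}$. The two versions agree when $q=1$ or $p_1=p_2$. The variance, and the conclusions drawn from it in [5], are unaffected.

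## Discussion and Conclusion

Overconfidence concerns how the evidence would change if a study were repeated. In Gaussian linear regression this change is easier to analyze than the evidence itself: the log Bayes factor is quadratic in the data, while its change is linear once the average of the two datasets is held fixed. This removes the variance formula for quadratic forms from the proof of Theorem 1, and combines the theorem's two variance terms into the single expression (4).

The argument also shows where the assumptions enter. Normality of the true errors is needed in the variance calculation only to make the average and the difference independent. Known model variances make the log Bayes factor quadratic. When the variances are unknown and integrated out, it is generally no longer quadratic, and we make no claim about that case.

## Appendix A: Proofs

### Preliminaries

If a random vector $x$ has mean $a$ and covariance $\tau^2I_n$, then $\mathrm E(x_jx_k)=a_ja_k+\tau^2\delta_{jk}$. Multiplying by $A_{jk}$ and summing gives, for any fixed matrix $A$,

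$$
\mathrm E(x^TAx)=a^TAa+\tau^2\operatorname{tr}A. \tag{5}
$$

Under $M_i$, the vector $y$ is the sum of $X_i\beta_i$ and independent noise, so its marginal law is $\mathrm N(0,\sigma^2(I_n+gP_i))$. The matrix $I_n+gP_i$ multiplies the column space of $X_i$ by $1+g=(1-\kappa)^{-1}$ and fixes its orthogonal complement. Its determinant is therefore $(1-\kappa)^{-p_i}$, and its inverse is $I_n-H_i$. The ratio of the two marginal densities gives

$$
L(y):=\log \mathrm B_{12}(y)=c+\tfrac12\,y^TDy, \tag{6}
$$

where $c=\frac{p_1-p_2}{2}\log(1-\kappa)$ and $D=(H_1-H_2)/\sigma^2$.

### Proof of Theorem 1

*Variance.* Let $y'$ be an independent copy of $y$, and put

$$
d=y-y'\sim \mathrm N(0,2\sigma_*^2I_n),\qquad m=\tfrac12(y+y')\sim \mathrm N(\mu_*,\tfrac12\sigma_*^2I_n).
$$

These vectors are jointly normal and uncorrelated, hence independent. Since $D$ is symmetric,

$$
L(y)-L(y')=d^TDm. \tag{7}
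$$

The left side has mean square $2\operatorname{Var}L(y)$. Averaging first over $d$ and then over $m$, each time by (5), we get

$$
\operatorname{Var}L(y)=\tfrac12\,\mathrm E\,(d^TDm)^2=\sigma_*^2\,\mathrm E\|Dm\|_2^2=\sigma_*^2\|D\mu_*\|_2^2+\tfrac12\sigma_*^4\|D\|_F^2 . \tag{8}
$$

As $D\mu_*=(\hat\mu_1-\hat\mu_2)/\sigma^2$, this proves the variance formula and (4).

*Mean.* By (5) and (6),

$$
\mathrm E\,L(y)=c+\tfrac12\sigma_*^2\operatorname{tr}D+\tfrac12\mu_*^TD\mu_*. \tag{9}
$$

Here $\operatorname{tr}D=\kappa(p_1-p_2)/\sigma^2$, so only the last term remains to be identified. By definition, $\mathrm{KL}_2-\mathrm{KL}_1$ is the expectation of $\big(\|y-\hat\mu_2\|_2^2-\|y-\hat\mu_1\|_2^2\big)/(2\sigma^2)$. This function is affine in $y$, so its expectation is its value at $\mu_*$. Since $H_i^2=\kappa H_i$, we have $(I_n-H_i)^2=I_n-(2-\kappa)H_i$, and hence

$$
\mathrm{KL}_2-\mathrm{KL}_1=\frac{\|(I_n-H_2)\mu_*\|_2^2-\|(I_n-H_1)\mu_*\|_2^2}{2\sigma^2}=(2-\kappa)\cdot\tfrac12\mu_*^TD\mu_* .
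$$

Substituting into (9) proves the mean formula. ∎

### Proof of Theorem 2

Let $v_1,\dots,v_q$ be orthonormal eigenvectors of $\Omega$, with eigenvalues $\omega_1,\dots,\omega_q$. Let $R$ have columns $r_j=\Sigma^{-1/2}v_j$, so that

$$
R^T\Sigma R=I_q,\qquad R^T\Sigma_*R=\operatorname{diag}(\omega_1,\dots,\omega_q).
$$

Replacing $Y$ by $YR$ changes neither the Bayes factor nor $\mathrm{KL}_i$, because the Jacobian cancels in each density ratio.

Under $M_*$, the columns $Yr_j$ are independent with laws $\mathrm N(\mu_*r_j,\omega_jI_n)$. Under $M_i$, they follow independent copies of (3) with $\sigma^2=1$ and coefficient vectors $B_ir_j$. Thus $\log \mathrm B_{12}(Y)$ is a sum of $q$ independent univariate log Bayes factors. Since $\hat\mu_ir_j=H_i(\mu_*r_j)$, each $\mathrm{KL}_i$ is likewise the sum of the corresponding univariate divergences.

Apply Theorem 1 to column $j$ with $\sigma^2=1$ and $\sigma_*^2=\omega_j$, and add the means and the variances over $j$. The term $\log(1-\kappa)$ occurs $q$ times. Because $\Omega=\sum_j\omega_jv_jv_j^T$, the remaining sums are

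$$
\sum_j\omega_j=\operatorname{tr}(\Sigma^{-1}\Sigma_*),\qquad \sum_j\omega_j^2=\operatorname{tr}(\Omega^2),
$$

$$
\sum_j\omega_j\|(\hat\mu_1-\hat\mu_2)r_j\|_2^2=\big\|(\hat\mu_1-\hat\mu_2)\Sigma^{-1/2}\Omega^{1/2}\big\|_F^2 .
$$

This gives both formulas. ∎
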